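# The Worst-Case Sample Exponent of Clean-Input Scoring in Denoising Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising anomaly detectors are trained on corrupted observations but can be evaluated on clean ones. We determine how much training data this mismatch can cost. Fix the Gaussian training noise, and consider all distributions on $\mathbb R^d$ whose corrupted density is reproduced, within one nat on average, by corrupting $n$ training observations. Let the test noise be a fixed fraction $b\in[0,1)$ of the training noise. As $n\to\infty$ with $\log n=O(d)$, the minimax sample size for estimating the ideal anomaly score at a random normal input, to fixed accuracy and confidence, is

$$\exp\{(1+o(1))\,d\,F_b(n^{2/d}-1)\}$$

for an explicit function $F_b$. When $d\gg\log n$, this equals $n^{2-b^2+o(1)}$, so clean-input scoring squares the sample size. The unrestricted empirical denoising solution attains this exponent, and no estimator improves it. For clean inputs, the same exponent governs ranking: below it, the ideal detector can have AUROC tending to one while a given learner does asymptotically no better than chance. The upper bounds rest on an information inequality that holds in every dimension and is asymptotically sharp on spheres.

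## 1 Introduction

Anomaly detectors learn from normal observations and flag inputs that depart from them. Denoising score matching (DSM) does this by learning the gradient $f$ of the log-density of corrupted data (Vincent, 2011). Some detectors also corrupt each test input (Hirth et al., 2026). K-DSM (Anonymous, 2026) chooses one training noise scale per feature and reports $\|f(x)\|$ at the clean input $x$.

The training loss, however, controls errors only at corrupted inputs. To treat clean inputs, Theorem 2 of the K-DSM paper uses the local mass $m(x)=\mathbb E e^{-\|X-x\|^2/2}$, with distances measured in noise units. For every distribution, fixed query $x$, and $t>0$, the empirical DSM solution from $N$ observations satisfies

$$\Pr\{\|\hat f_N(x)-f(x)\|>t\}\le e^{-Nm(x)/8}+\frac{8\log(1/m(x))}{Nm(x)t^2}.\tag{1}$$

This leaves two questions. If $n$ observations already represent the corrupted distribution well, how small can the local mass be at clean inputs? And can a better estimator, such as a regularized network, succeed with far fewer than $1/m(x)$ observations?

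We answer both in the worst case, for a noise matrix fixed before sampling. Our contributions are as follows:

- **The exact sample exponent.** For every fixed test-noise fraction $b<1$, we give upper and lower bounds whose exponents match when $n\to\infty$ and $\log n=O(d)$. In this regime, no estimator improves the worst-case exponent obtained from (1).
- **A matching limit on ranking.** At the clean-input exponent, a modified empirical detector nearly matches the ideal ranking of pairs with a fixed score margin, for every anomaly distribution. Below it, in the same regime, no learner can guarantee a fixed advantage over chance.
- **A sharp information inequality.** We bound the expected logarithm of $1/m(X)$, and its analogue under test noise, in terms of the dimension and the mutual information between clean and corrupted data.

## 2 The Sample Cost of Clean-Input Scoring

**Denoising score matching.** Let training add noise $DZ$, where $Z\sim\mathcal N(0,I_d)$ and $D$ is a fixed invertible matrix. Replacing $x$ by $D^{-1}x$, we take $D=I_d$. All results therefore apply to every fixed allocation of feature scales.

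Let $X\sim P$ be independent of $Z$, and let $\phi$ be the standard Gaussian density. For independent training observations $X_i\sim P$, put

$$q=P*\phi,\qquad f=\nabla\log q,\qquad \hat q_N=\frac1N\sum_{i=1}^N\phi(\cdot-X_i),\qquad \hat f_N=\nabla\log\hat q_N.$$

The field $\hat f_N$ is the unrestricted minimizer of the empirical DSM loss with corruption integrated out. With test noise $bz$, the ideal anomaly score is the reconstruction residual

$$a_b(x,z)=\|bz+f(x+bz)\|.$$

For $b=0$, this is the population K-DSM score. For $b>0$, its square is a single-draw version of the noisy score in Eq. (47) of that paper.

### 2.1 Covered Distributions and the Exponent

We measure the difficulty of a distribution through its corrupted version. For $n\ge2$, let

$$\mathcal C_{d,n}=\{P\text{ on }\mathbb R^d:\ \mathbb E\,\mathrm{KL}(\hat q_n\,\|\,q)\le1\}.$$

This is a soft-covering condition on the joint distribution (Wyner, 1975). We make no other assumption on $P$.

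For $r,\ell\ge0$ and $b\in[0,1]$, define

$$F_b(r)=\min_{0\le\lambda<1}\Big\{r-\lambda\sqrt{r(r+b^2)}-\tfrac12\log(1-\lambda^2)\Big\},\qquad \Psi_b(\ell)=d\,F_b(e^{2\ell/d}-1).\tag{2}$$

The sample exponent is $\mathcal E_b=\Psi_b(\log n)$. Appendix A shows that

$$n\le e^{\mathcal E_b}\le\min\{n^{2-b^2},\ n\,e^{(1-b^2)d/2}\},\tag{3}$$

and that $\mathcal E_b\sim(2-b^2)\log n$ when $d/\log n\to\infty$.

### 2.2 Score Estimation and Anomaly Ranking

**Theorem 1** (Sample exponent of anomaly scoring)**.** *Fix $b\in[0,1)$, $t>0$, and $\tau,\epsilon\in(0,1)$.*

*(i) There is $C=C(b,t,\tau)$ such that, for all $d\ge1$, $n\ge2$, and $P\in\mathcal C_{d,n}$,*

$$\Pr\{\|\hat f_N(X+bZ)-f(X+bZ)\|>t\}\le\tau\quad\text{whenever}\quad N\ge e^{\mathcal E_b+C\sqrt{\log n}}.$$

*For $b=0$, it suffices that $N\ge Ce^{\mathcal E_0}\log n$.*

*(ii) Let $n\to\infty$ with $\log n=O(d)$ and $N\le e^{(1-\epsilon)\mathcal E_b}$. For any possibly randomized estimators $\hat a$ that see the $N$ training observations and $(X,Z)$,*

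$$\inf_{P\in\mathcal C_{d,n}}\Pr\{|\hat a-a_b(X,Z)|\le t\}\longrightarrow0.$$

Probabilities include both the training sample and the independent test draw. The upper bound controls the whole vector field, while the lower bound applies even to the scalar score.

*Proof sketch.* For (i), we apply Theorem 3 below to the distribution restricted to its poorly supported inputs (Appendix C). For (ii), we place small clusters at random points of a sphere. Training noise merges the clusters, but the weaker test noise leaves them separated. The score then depends on a hidden point in the query's own cluster, which training has not sampled (Appendix D).

Corollary 2 of the K-DSM paper transfers score accuracy to AUROC when both test points have enough local mass. On $\mathcal C_{d,n}$, both conditions can be removed by flagging inputs with small empirical mass. For $X\sim P$ and an independent anomaly $X^{\mathrm a}\sim P^{\mathrm a}$, write

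$$\pi_t=\Pr\{\|f(X^{\mathrm a})\|>\|f(X)\|+t\}.$$

**Theorem 2** (Sample exponent of clean-input ranking)**.** *Fix $t>0$ and $\tau,\epsilon\in(0,1)$.*

*(i) For all $d\ge1$ and $n\ge2$, there is a detector trained on $N\ge C(t,\tau)e^{\mathcal E_0}\log n$ normal observations whose expected AUROC is at least $\pi_t-\tau$, for every $P\in\mathcal C_{d,n}$ and every $P^{\mathrm a}$.*

*(ii) Let $n\to\infty$ with $\log n=O(d)$ and $N\le e^{(1-\epsilon)\mathcal E_0}$. For every learner using $N$ normal observations, there are $P\in\mathcal C_{d,n}$ and $P^{\mathrm a}$ such that $\pi_t\to1$, but the learner's expected AUROC is at most $1/2+o(1)$. This holds even if the learner knows $P^{\mathrm a}$.*

The proofs are in Appendices C.3 and D.4.

### 2.3 Analysis of Local Mass and Information

Write $I_P(s)=I(X;\sqrt sX+Z)$ for the mutual information at signal-to-noise ratio $s$. Define

$$J_b(x,z)=\log\frac{\phi(bz)}{q(x+bz)}=-\log\int\kappa_z(x'-x)\,P(dx'),\qquad \kappa_z(\Delta)=e^{b\langle\Delta,z\rangle-\|\Delta\|^2/2}.\tag{4}$$

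At the two endpoints, $J_0(x,z)=\log(1/m(x))$ and $\mathbb EJ_1(X,Z)=I_P(1)$. For $b\le1$, we also have $\mathbb E e^{-J_b(x,Z)}\le1$. A superscript on $J_b$ indicates a distribution other than $P$.

**Theorem 3** (Local mass at fixed information)**.** *For every $d\ge1$, every $P$ on $\mathbb R^d$ with $I_P(1)<\infty$, and every $b\in[0,1]$,*

$$\mathbb EJ_b(X,Z)\le\Psi_b(I_P(1)).$$

*For each fixed $r>0$ and $b$, the uniform distribution on the sphere of radius $\sqrt{rd}$ makes both sides equal to $dF_b(r)+o(d)$ as $d\to\infty$.*

*Proof sketch.* We bound $\mathbb EJ_0$ by the entropic cost of transporting $P$ to itself. We then reveal $X$ gradually through a Gaussian channel. The Hessian of the transport cost and Heisenberg's uncertainty inequality limit how fast this cost can fall per unit of information revealed. For $b>0$, we apply the resulting bound to a posterior distribution. Appendix B gives the proof, and Appendix D.2 proves sharpness.

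## 3 Related Work

**Score and kernel estimation.** Wibisono et al. (2024) obtain minimax rates for integrated score error under subgaussian and Lipschitz-score assumptions. The closest statistical work is Biroli & Mézard (2024). They locate phase transitions of kernel density estimators at clean queries, for exponentially large samples from distributions with suitable concentration properties. Chatterjee & Diaconis (2018) relate the sample size of importance sampling to relative entropy. These two works analyze a given estimator on a given distribution. We optimize over estimators and take the worst case over all distributions satisfying the covering condition. Random codebooks are a classical source of lower bounds, and Xun & Price (2026) use them to bound the query complexity of diffusion sampling.

**Information and entropic transport.** Haussler & Opper (1997) and Kolchinsky & Tracey (2017) bound mixture information through pairwise distances. For an independent copy $X'$ of $X$, their bounds read

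$$-\mathbb E_X\log\mathbb E_{X'}e^{-\|X-X'\|^2/8}\le I_P(1)\le\mathbb EJ_0.$$

Jensen's inequality then gives $\mathbb EJ_0\le4I_P(1)$, which would lead to $n^4$ observations in our argument. Zou et al. (2026) prove a Gaussian extremal inequality for self-coupling at fixed covariance. The second bound in our Lemma 2 is of that kind, and we do not claim it as new. Theorem 3 fixes information instead, which matters because $\mathcal C_{d,n}$ contains distributions of arbitrarily large variance. Liu (2026) compares entropic transport with a rate-distortion integral.

**Tools.** We use stochastic localization (Eldan, 2013) in its Gaussian-channel form (El Alaoui & Montanari, 2021), together with results of Duncan (1970) and Costa (1985). Entropic self-transport and its derivatives are studied by Feydy et al. (2019) and Lavenant et al. (2024). We rederive the formulas we need.

## 4 Example: Bounded Data

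Consider all distributions supported on $\|x\|^2\le d$, with a fixed shared noise scale $\sigma$. In noise units, this ball has radius $\sqrt d/\sigma$. By Lemma 5, these distributions belong to $\mathcal C_{d,n}$ with $\log n=\frac d2\log(1+\sigma^{-2})+o(d)$. The hard instances of Appendix D lie inside the same ball. Their minimax sample size is therefore $\exp\{dF_b(\sigma^{-2})+o(d)\}$.

At K-DSM's default base scale $\sigma=0.5$, the growth factors are:

| Test-noise fraction $b$ | $0$ | $0.5$ | limit $b\uparrow1$ |
|---|---|---|---|
| Sample-size factor per dimension, $e^{F_b(4)}$ | $3.40$ | $3.05$ | $2.24$ |

## 5 Conclusion

When $d\gg\log n$, learning the ideal clean-input score can require the square of the sample size that represents the corrupted data. Up to a logarithmic factor, it never requires more. A feature-wise noise allocation can change $n$ for a given dataset, but the worst-case conversion from $n$ to $N$ is the same for every fixed allocation.

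**Limitations.** The results are worst-case statements and do not predict benchmark performance. The upper bounds concern the unrestricted empirical solution, so they omit network approximation, optimization, and calibration on the training sample itself. Different values of $b$ define different scores, and an easier score to estimate need not detect anomalies better. The lower bounds match only the leading exponent.

# Appendix

Throughout, $\gamma=1-b^2$. For $u\ge0$, let $\rho(u)\in[0,1)$ solve $\rho=u(1-\rho^2)$, and put $\Gamma(u)=\int_0^u\rho$. The function $\rho$ is smooth and increasing, and $\rho(u)\le u$.

## A Properties of the Exponent

**Lemma 1.** *Let $r=e^{2\ell/d}-1$, and let $\alpha\in[0,1)$ solve $r=\alpha(1+\alpha b^2)/(1-\alpha^2)$. Then*

$$F_b(r)=r-\Gamma\big(\sqrt{r(r+b^2)}\big)=\frac{\gamma\alpha}{1+\alpha}+\frac12\log\frac{1+\alpha b^2}{1-\alpha^2},\tag{5}$$

$$\Psi_b'(\ell)=\Big(1-\frac{\gamma\alpha^2}{1+\alpha}\Big)\Big(1+\frac{\gamma}{1+\alpha b^2}\Big).\tag{6}$$

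*In particular, $\Psi_b$ is concave, $\Psi_b(0)=0$, and its slope decreases from $2-b^2$ to $1$.*

*Proof.* Let $r>0$ and $u=\sqrt{r(r+b^2)}$. The minimizer in (2) is $\lambda=\rho(u)$, and the envelope theorem gives the first identity in (5).

Put $\alpha=r(1-\lambda^2)=r\lambda/u$. Then $\alpha^2(r+b^2)=r\lambda^2=r-\alpha$, which is the stated relation. Substituting $\lambda u=\alpha(r+b^2)$ and $1-\lambda^2=\alpha/r$ gives the second identity. The envelope theorem also gives $F_b'(r)=1-\alpha-\alpha b^2/(2r)$, and multiplying by $2(1+r)$ gives (6).

As $r$ increases, $\alpha$ increases from $0$ to $1$. Both factors in (6) are positive and nonincreasing, which proves the last assertion. □

Thus $\Psi_b(\ell)-\ell$ is nondecreasing, and (5) shows that its limit is $\gamma d/2$. This proves (3). Equation (6) also gives $\Psi_b(\ell)\sim(2-b^2)\ell$ as $\ell/d\to0$.

## B Information Inequality: Complete Proof

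Until Appendix B.5, $P$ has finitely many atoms $x_i$, with weights $p_i>0$.

### B.1 Entropic self-transport

For $s\ge0$, minimize over couplings $\pi$ of $P$ with itself to define

$$\Phi(P,s)=\min_\pi\Big\{\mathrm{KL}(\pi\,\|\,P\otimes P)+\frac s2\mathbb E_\pi\|X-X'\|^2\Big\}.$$

Put $k_{ij}=e^{-s\|x_i-x_j\|^2/2}$. By symmetric Sinkhorn scaling (see Feydy et al., 2019), a unique positive vector $u$ satisfies $u_i=\sum_jk_{ij}p_j/u_j$. The optimal coupling and value are

$$\pi_{ij}=\frac{p_ip_jk_{ij}}{u_iu_j},\qquad \Phi=-2\sum_ip_i\log u_i.$$

The Markov operator $K_{ij}=\pi_{ij}/p_i$ is self-adjoint on $L^2(P)$. Its spectrum lies in $[0,1]$ because $(k_{ij})$ is positive semidefinite. In the variables $\log u_i$, the logarithmic scaling equations have Jacobian $\mathrm{Id}+K$. Hence $u$ and $\Phi$ are smooth in $(p,s)$.

Perturb the weights linearly in the direction $h_ip_i$, where $\mathbb E_Ph=0$. Differentiating the scaling equations gives $\dot u/u=(\mathrm{Id}+K)^{-1}Kh$, which has mean zero. The first derivative of $\Phi$ in any fixed direction $\delta$ with $\sum_i\delta_i=0$ is therefore $-2\sum_i\delta_i\log u_i$. Differentiating again gives

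$$\ddot\Phi=-2\langle h,K(\mathrm{Id}+K)^{-1}h\rangle_P.\tag{7}$$

Let $h_1,\dots,h_d$ now denote the centered coordinate functions, and put

$$S=\sum_a\langle h_a,h_a\rangle_P,\qquad S'=\sum_a\langle h_a,Kh_a\rangle_P.$$

The envelope theorem gives

$$\partial_s\Phi=\tfrac12\mathbb E_\pi\|X-X'\|^2=S-S'.\tag{8}$$

### B.2 A correlation bound

**Lemma 2.** *We have $S'\ge S\rho(sS/d)$ and $\Phi(P,s)\le dF_0(sS/d)$.*

*Proof.* We may assume $s,S>0$ and $\mathbb EX=0$. Define

$$\psi_i(y)=(2s/\pi)^{d/4}e^{-s\|y-x_i\|^2},\qquad \psi=\sum_i\frac{p_i}{u_i}\psi_i.$$

The product $\psi_i\psi_j$ is $k_{ij}$ times the density of $\mathcal N((x_i+x_j)/2,I_d/(4s))$. Summing over $i,j$ gives

$$\int\psi^2=1,\qquad \int\|y\|^2\psi^2=\frac d{4s}+\frac{S+S'}2,\qquad \int\|\nabla\psi\|^2=sd-2s^2(S-S').$$

Heisenberg's inequality, which is Cauchy–Schwarz applied to $d=-2\int\psi\langle y,\nabla\psi\rangle$, says that the last two integrals have product at least $d^2/4$. Hence

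$$(d+2s(S+S'))(d-2s(S-S'))\ge d^2.$$

This simplifies to $s(S^2-S'^2)\le dS'$, which is the first claim. Since $F_0'=1-\rho$ and $\Phi(P,0)=0$, integrating (8) proves the second. □

### B.3 Localization

Observe $Y_v=vX+B_v$, where $B$ is an independent Brownian motion. Let $P_v$ be the posterior of $X$, with weights $p_{v,i}$, mean $\bar x_v$, covariance $\Sigma_v$, and $S_v=\operatorname{tr}\Sigma_v$. The standard filtering equations are

$$dp_{v,i}=p_{v,i}\langle x_i-\bar x_v,dW_v\rangle,\qquad d\bar x_v=\Sigma_v\,dW_v,$$

where $W$ is a Brownian motion in the observation filtration.

By Itô's formula, the entropy of $P_v$ has drift $-S_v/2$. Thus $I_P'(v)=\frac12\mathbb ES_v$, which is Duncan's identity. Since $\mathbb ES_v=\mathbb E\|X\|^2-\mathbb E\|\bar x_v\|^2$,

$$I_P''(v)=-\tfrac12\mathbb E\operatorname{tr}\Sigma_v^2\le-\tfrac2d\,I_P'(v)^2.$$

This gives Costa's inequality in the form

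$$v\mapsto e^{2I_P(v)/d}\ \text{ is concave and equals }1\text{ at }v=0.\tag{9}$$

**Lemma 3.** *For all $s\ge0$, $\Phi(P,s)\le\Psi_0(I_P(s))$.*

*Proof.* The claim is trivial for $s=0$ or a point mass. Otherwise, rescale $X$ so that $s=1$. Put

$$\Phi_v=\Phi(P_v,1-v),\qquad r_v=\frac{(1-v)S_v}d,\qquad g(\lambda)=1-\lambda+\frac{\lambda}{1+\lambda}.$$

By Itô's formula, (7), and (8), the drift of $\Phi_v$ is $-\sum_a\langle h_a,g(K)h_a\rangle$, with all objects evaluated at $(P_v,1-v)$. The function $g$ is positive, concave, and decreasing on $[0,1]$. Jensen's inequality for the spectral measure of $K$, followed by Lemma 2, gives

$$\sum_a\langle h_a,g(K)h_a\rangle\le S_v\,g(S_v'/S_v)\le S_v\,g(\rho(r_v)).$$

Let $\chi=\Psi_0^{-1}$, which is smooth, increasing, and convex. By (6), $\chi'(dF_0(r))=1/(2g(\rho(r)))$. Lemma 2 gives $\Phi_v\le dF_0(r_v)$, so

$$0<\chi'(\Phi_v)\le\frac1{2g(\rho(r_v))}.$$

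The second-order Itô term for $\chi$ is nonnegative. The drift of $\chi(\Phi_v)$ is therefore at least $-S_v/2$.

Finite support makes $\Phi_v$ and $S_v$ bounded, so $\chi(\Phi_v)+\frac12\int_0^vS_w\,dw$ is a submartingale on $[0,1]$. Since $\Phi_1=0$,

$$\chi(\Phi_0)\le\frac12\mathbb E\int_0^1S_v\,dv=I_P(1).\qquad\square$$

### B.4 Positive test noise

Write $I_P(1)=\frac d2\log(1+r)$. Fix $c\in[b,1]$, and put $V=cX+Z$ and $s=1-bc$. Let $P^V$ be the law of $X$ given $V$. Conditionally on $V$, draw $X'$ so that $(X,X')$ is the optimal coupling for $\Phi(P^V,s)$. Put $\Delta=X'-X$.

The Gibbs variational inequality states that $-\log\int e^{G}dP\le\mathrm{KL}(Q\|P)-\mathbb E_QG$. Apply it to (4), with $Q$ the law of $X'$ given $(X,Z)$, and average:

$$\mathbb EJ_b\le I(X';X,V)+\mathbb E\big[\tfrac12\|\Delta\|^2-b\langle\Delta,Z\rangle\big].$$

The pairs $(X,V)$ and $(X',V)$ have the same law. Consequently,

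$$I(X';X,V)=I_P(c^2)+I(X';X\mid V),\qquad \mathbb E\langle\Delta,Z\rangle=\mathbb E\langle\Delta,V-cX\rangle=\tfrac c2\mathbb E\|\Delta\|^2.$$

Signal-to-noise ratios of independent Gaussian observations add, so the chain rule gives $\mathbb EI_{P^V}(s)=I_P(c^2+s)-I_P(c^2)$. Lemma 3 and concavity now give

$$\mathbb EJ_b\le I_P(c^2)+\mathbb E\Phi(P^V,s)\le I_P(c^2)+\Psi_0\big(I_P(c^2+s)-I_P(c^2)\big).$$

Because $c^2\le1\le c^2+s$, (9) implies

$$I_P(c^2)\ge\tfrac d2\log(1+c^2r),\qquad I_P(c^2+s)\le\tfrac d2\log(1+(c^2+s)r).$$

Since $\Psi_0'\ge1$, the expression $x+\Psi_0(y-x)$ is nonincreasing in $x$ and increasing in $y$. Using (2), we obtain for every $\lambda\in[0,1)$

$$\frac{\mathbb EJ_b}d\le\frac12\log(1+c^2r)+F_0\Big(\frac{sr}{1+c^2r}\Big)\le\frac{sr(1-\lambda)}{1+c^2r}+\frac12\log\frac{1+c^2r}{1-\lambda^2}.\tag{10}$$

With $\alpha$ as in Lemma 1, choose

$$c=\frac{b(1+\alpha)}{1+\alpha b^2},\qquad \lambda=\frac{\gamma\alpha}{1+\alpha b^2}.$$

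Here $c\ge b$, and $c\le1$ because $(1-b)(1-\alpha b)\ge0$. Direct substitution gives

$$s=\frac{\gamma}{1+\alpha b^2},\qquad 1-\lambda=(1-\alpha)(1+c^2r),\qquad 1+\lambda=\frac{1+\alpha}{1+\alpha b^2}.$$

The right side of (10) is then the last expression in (5). Thus $\mathbb EJ_b\le dF_b(r)$.

### B.5 General distributions

We use the standard bound

$$I_{P'}(1)\le\int\mathrm{KL}(\phi(\cdot-x)\,\|\,q)\,P'(dx),\tag{11}$$

valid for every distribution $P'$. Let $\hat P_k$ be the empirical distribution of $X_1,\dots,X_k$. By (11), $\mathbb EI_{\hat P_k}(1)\le I_P(1)$. Symmetry, the finite case, and concavity give

$$\mathbb EJ_b^{\hat P_k}(X_1,Z)\le\mathbb E\Psi_b(I_{\hat P_k}(1))\le\Psi_b(I_P(1)).$$

The variable on the left converges almost surely to $J_b(X_1,Z)$ and is at least $-\|Z\|^2/2$. Fatou's lemma proves the inequality in Theorem 3. □

## C Upper Bounds

### C.1 From covering to local mass

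Put $\Lambda(x)=\mathbb EJ_b(x,Z)$. It is nonnegative by Jensen's inequality.

**Lemma 4.** *If $P\in\mathcal C_{d,n}$, then $\Pr\{\Lambda(X)>\mathcal E_b+u\}\le5/u$ for all $u>0$.*

*Proof.* By symmetry, $\mathbb E\,\mathrm{KL}(\hat q_n\|q)=\mathbb E\log(\hat q_n/q)(X_1+Z)$. The negative part of this logarithm has expectation at most $1/e$, since $-w\log w\le1/e$. Also $\hat q_n(X_1+Z)\ge\phi(Z)/n$. Hence

$$\mathbb E(J_1(X,Z)-\log n)_+\le2.$$

Suppose $A=\{\Lambda>\mathcal E_b+u\}$ has probability $\theta>0$, and let $P_A$ be $P$ conditioned on $A$. By (11),

$$I_{P_A}(1)\le\mathbb E[J_1(X,Z)\mid X\in A]\le\log n+2/\theta.$$

Since $P\ge\theta P_A$, we have $J_b\le J_b^{P_A}+\log(1/\theta)$. Theorem 3 and $\Psi_b'\le2$ give

$$\mathcal E_b+u\le\mathbb E[\Lambda(X)\mid X\in A]\le\mathcal E_b+4/\theta+\log(1/\theta)\le\mathcal E_b+5/\theta.\qquad\square$$

### C.2 Proof of Theorem 1(i)

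For $b=0$, Lemma 4 gives $m(X)\ge e^{-\mathcal E_0-10/\tau}$ with probability at least $1-\tau/2$. The claim follows from (1) and $\mathcal E_0\le2\log n$.

Now let $0<b<1$ and $\delta=\tau/5$. Constants may depend on $b,t,\tau$. For a query $y=x+bz$, put

$$w(x')=\frac{\phi(y-x')}{q(y)},\qquad Q=wP,\qquad \Delta=x'-x.$$

Then $w(x)=e^{J_b(x,z)}$ and $bz+f(y)=\mathbb E_Q\Delta$. Moreover,

$$\mathbb E_Qe^{\gamma\|\Delta\|^2/2}=e^{J_b}\xi,\qquad \xi=\int e^{b\langle\Delta,z\rangle-b^2\|\Delta\|^2/2}\,dP,\qquad \mathbb E_Z\xi=1.\tag{12}$$

**Concentration in the test noise.** We have $\nabla_zJ_b=-b\,\mathbb E_Q\Delta$. Jensen's inequality and (12) give $\|\mathbb E_Q\Delta\|^2\le\frac2\gamma(J_b+\log\xi)$. Since $\mathbb E_Z\log\xi\le0$, the Gaussian Poincaré inequality yields

$$\operatorname{Var}J_b(x,Z)\le2b^2\Lambda(x)/\gamma.$$

By Lemma 4 and the inequalities of Chebyshev and Markov, with probability at least $1-3\delta$,

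$$w(X)\le W:=e^{\mathcal E_b+C\sqrt{\log n}},\qquad \xi\le1/\delta.\tag{13}$$

**A moment of the weights.** Put $\beta=b^{-2}$. Given $X+bZ=y$, the law of $X$ is proportional to $w^\beta P$. Therefore

$$\Pr\{w(X)\le W\mid X+bZ=y\}\le\frac{W^{\beta-1}}{\mathbb E_Qw^{\beta-1}}.$$

Excluding a further event of probability at most $\delta$, we may assume $\mathbb E_Qw^{\beta-1}\le W^{\beta-1}/\delta$. Since $\gamma=b^2(\beta-1)$, Jensen's inequality gives $\mathbb E_Qw^\gamma\le W^\gamma/\delta$.

Fix such a query. By (12) and (13), $\|\Delta\|^2$ has $L^2(Q)$ norm at most $C\log W$. Put $p=1+\gamma/2$ and $\zeta=w\cdot(1,\Delta)\in\mathbb R^{d+1}$. Cauchy–Schwarz gives

$$\mathbb E_P\|\zeta\|^p=\mathbb E_Q\big[w^{\gamma/2}(1+\|\Delta\|^2)^{p/2}\big]\le CW^{p-1}(\log W)^{p/2}.$$

**Averaging over training data.** Let $\eta$ be the norm of the difference between the sample mean of $\zeta$ and its expectation $(1,\mathbb E_Q\Delta)$. Symmetrization and $p\le2$ give

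$$\mathbb E\eta\le\frac2N\mathbb E\Big(\sum_i\|\zeta(X_i)\|^2\Big)^{1/2}\le\frac2N\big(N\,\mathbb E_P\|\zeta\|^p\big)^{1/p}\le C(W/N)^{1-1/p}\sqrt{\log W}.$$

The vector $bz+\hat f_N(y)$ is the ratio of the last $d$ coordinates of this sample mean to its first coordinate. If $\eta\le1/2$, its error is at most $2\eta(1+\|\mathbb E_Q\Delta\|)\le C\eta\sqrt{\log W}$. By Markov's inequality, $N\ge CW(\log W)^{p/(p-1)}$ makes the error at most $t$ with probability at least $1-\delta$. Enlarging $C$ gives the stated bound. □

### C.3 Proof of Theorem 2(i)

Put $\delta=\tau/5$ and $m_0=e^{-\mathcal E_0-5/\delta}$. Let $\hat m$ be the empirical local mass. Give $x$ the score $\|\hat f_N(x)\|$ if $\hat m(x)\ge m_0/2$, and $+\infty$ otherwise. Choose $C(t,\tau)$ so that the right side of (1), at accuracy $t/2$, is at most $\delta$ whenever $m(x)\ge\delta m_0$.

By Lemma 4, $m(X)\ge m_0$ except with probability $\delta$. In that case, the Chernoff bound gives $\hat m(X)\ge m_0/2$ except with probability $e^{-Nm_0/8}\le\delta$. Thus the normal input scores at most $\|f(X)\|+t/2$, except with probability $3\delta$.

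If $m(X^{\mathrm a})<\delta m_0$, Markov's inequality shows that the anomaly scores $+\infty$, except with probability $2\delta$. Otherwise it scores at least $\|f(X^{\mathrm a})\|-t/2$, except with probability $\delta$. The pair is therefore ranked correctly with probability at least $\pi_t-5\delta$. □

## D Lower Bounds

We write $O_{\mathrm p}$ and $o_{\mathrm p}$ for orders in probability.

### D.1 Bounded distributions are covered

The next lemma follows the usual channel-resolvability argument (see Hayashi, 2006).

**Lemma 5.** *Suppose $P$ is supported on $\|x\|\le R_0$, where $R_0\ge2$. With $\ell_0=\frac d2\log(1+R_0^2/d)$,*

$$\mathbb E\,\mathrm{KL}(\hat q_n\|q)\le R_0\exp\{1-(\log n-\ell_0)/R_0\}.$$

*Proof.* Put $\theta=1/R_0$ and $r=R_0^2/d$. Jensen's inequality over $X_2,\dots,X_n$, followed by $\log(1+w)\le w^\theta/\theta$, gives

$$\mathbb E\,\mathrm{KL}(\hat q_n\|q)\le\mathbb E\log(1+e^{J_1}/n)\le\theta^{-1}n^{-\theta}\,\mathbb Ee^{\theta J_1}.$$

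Let $g$ be the density of $\mathcal N(0,(1+r)I_d)$, and set

$$j=\log\frac{\phi(Z)}{g(X+Z)}=\ell_0+\frac{\|X\|^2+2\langle X,Z\rangle-r\|Z\|^2}{2(1+r)}.$$

Since $2\theta\le1$, we have $\mathbb E[(g/q)^{2\theta}(X+Z)]\le1$. Cauchy–Schwarz then gives $\mathbb Ee^{\theta J_1}\le(\mathbb Ee^{2\theta j})^{1/2}$. With $a=2\theta/(1+r)$, Gaussian integration gives

$$\log\mathbb Ee^{2\theta(j-\ell_0)}\le\frac d2\big(ar-\log(1+ar)\big)+\frac{a^2rd}2\le\frac{a^2rd(r+2)}4\le2\theta^2R_0^2=2.$$

Combining these bounds proves the lemma. □

### D.2 Random points on a sphere

**Lemma 6.** *Let $U$ be uniform on the sphere of radius $R=\sqrt{rd}$, where $R\to\infty$ and $r=O(1)$. For $x$ on this sphere,*

$$J_b^U(x,Z)\ge dF_b(r)-o_{\mathrm p}(R^2).$$

*Proof.* Let $\omega$ be uniform on the unit sphere, and put $\mathsf M(u)=\mathbb Ee^{u\omega_1}$. The radial function $y\mapsto\mathbb Ee^{\langle y,\omega\rangle}$ equals its Laplacian, so $\mathsf M''+(d-1)\mathsf M'/u=\mathsf M$.

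Put $A=\mathsf M'/\mathsf M$. Since $\mathsf M''/\mathsf M\ge A^2$, we get $A\le u(1-A^2)/(d-1)$. Thus $A\le\rho(u/(d-1))$, a classical Bessel-ratio bound (Amos, 1974). Integrating gives

$$J_b^U(x,Z)=R^2+b\langle x,Z\rangle-\log\mathsf M(R\|x+bZ\|)\ge R^2+b\langle x,Z\rangle-d\,\Gamma\Big(\frac{R\|x+bZ\|}{d-1}\Big).$$

Here $\langle x,Z\rangle=O_{\mathrm p}(R)$ and $d\to\infty$. The argument of $\Gamma$ is therefore $u(1+o_{\mathrm p}(1))$, where $u^2=r(r+b^2)=O(r)$. Since $0\le\Gamma'(v)\le v$, replacing this argument by $u$ changes the bound by $o_{\mathrm p}(du^2)=o_{\mathrm p}(R^2)$. Now apply (5). □

**Sharpness in Theorem 3.** Fix $r>0$. Lemma 6 and $\mathbb Ee^{-J_b^U}\le1$ give $\mathbb EJ_b^U\ge dF_b(r)-o(d)$. The Gaussian capacity bound $I_U(1)\le\frac d2\log(1+r)$ gives $\Psi_b(I_U(1))\le dF_b(r)$. This completes the proof of Theorem 3. □

**Common parameters.** For both lower bounds, choose $R$ and $M$ by

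$$\tfrac d2\log(1+R^2/d)=(1-\epsilon/3)\log n,\qquad M=\lceil e^{(1-2\epsilon/3)\mathcal E_b}\rceil.$$

Since $\log n=O(d)$, we have $R^2/d=O(1)$ and $R^2\asymp\log n\asymp\mathcal E_b$. Also $N/M\to0$. By Lemma 5, every distribution supported within radius $R+O(1)$ belongs to $\mathcal C_{d,n}$ for large $n$.

Draw $x,\mu_1,\dots,\mu_M$ independently from $U$. Given $(x,Z)$, the sum $\sum_l\kappa_Z(\mu_l-x)$ has mean $Me^{-J_b^U(x,Z)}$. Concavity of $\Psi_b$ gives $dF_b(R^2/d)\ge(1-\epsilon/3)\mathcal E_b$. By Lemma 6 and Markov's inequality, with probability tending to one,

$$\sum_l\kappa_Z(\mu_l-x)\le e^{-\epsilon\mathcal E_b/4}.\tag{14}$$

The same holds for $x=\mu_j$, at any fixed $j$, when the term $l=j$ is omitted.

### D.3 Proof of Theorem 1(ii)

**One cluster.** Fix $\eta\in(0,1)$ and a positive integer $H$. For a large constant $T$, put $L=\lceil e^{T^2}\rceil$. For $k=1,\dots,H$, define

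$$T_k=T+(2t+3)k,\qquad o_k=\sqrt{T_k^2-T^2}\,e_{L+1},\qquad G_k=\frac{1-\eta}L\sum_{i=1}^L\delta_{Te_i}+\eta\,\delta_{o_k}.$$

Call the points $Te_i$ *common* and the point $o_k$ *hidden*. Each common point is at distance $T_k$ from $o_k$.

Consider the query $Te_1$; the other common points are symmetric. As $T\to\infty$, the hidden point contributes

$$\eta\,\kappa_Z(o_k-Te_1)=\exp\{-T^2/2+O_{\mathrm p}(T)\}$$

to the integral in (4). By Markov's inequality, the common points contribute at most

$$\frac1L+e^{-T^2-bTZ_1}\frac1L\sum_{i=2}^Le^{bTZ_i}\le\exp\{-(1-b^2/2)T^2+O_{\mathrm p}(T)\}.$$

Their relative weight is at most $\exp\{-\gamma T^2/2+O_{\mathrm p}(T)\}$, and all distances are $O(T)$. The score is the norm of the weighted mean displacement. Since $\gamma>0$, we can fix $T$ so that, for every $k$, the score under $G_k$ at a common point is within $1/2$ of $T_k$ with probability at least $1-\eta$.

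**Many clusters.** Keep $T$ fixed and let $n\to\infty$, so that eventually $d>L$. Draw independent uniform labels $k_1,\dots,k_M\in\{1,\dots,H\}$, and set

$$P=\frac1M\sum_{j=1}^M\delta_{\mu_j}*G_{k_j}.$$

Every realization belongs to $\mathcal C_{d,n}$ for large $n$.

Suppose the query is a common point of cluster $j$. Its displacement to a point of cluster $l$ is $\mu_l-\mu_j+v$, where $v$ lies in a fixed finite set. Uniformly in $l$ and $v$,

$$\kappa_Z(\mu_l-\mu_j+v)=\kappa_Z(\mu_l-\mu_j)\,\kappa_Z(v)\,e^{-\langle\mu_l-\mu_j,v\rangle}\le e^{O_{\mathrm p}(R)}\kappa_Z(\mu_l-\mu_j).$$

Omit the shared factor $1/M$. By (14), the other clusters have total weight at most $e^{O_{\mathrm p}(R)-\epsilon\mathcal E_b/4}$, while cluster $j$ has weight at least $(1-\eta)/L$. All displacements are $O(R)$ and $\mathcal E_b\asymp R^2$. The other clusters therefore change the score by $o_{\mathrm p}(1)$. Hence $|a_b(X,Z)-T_{k_j}|\le1$, except with probability $\eta+o(1)$.

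**The label is unobserved.** With probability at least $1-\eta-N/M$, the query is a common point and no training observation comes from its cluster. Given this event, $k_j$ is uniform and independent of everything the estimator sees. The intervals $[T_k-t-1,T_k+t+1]$ are disjoint. Averaging over the random choice of $P$,

$$\Pr\{|\hat a-a_b(X,Z)|\le t\}\le1/H+2\eta+o(1).$$

Some realization of $P$ satisfies the same bound. Since $\eta$ and $H$ were arbitrary, the theorem follows. □

### D.4 Proof of Theorem 2(ii)

Take $b=0$. Let $P$ be uniform on $\mu_1,\dots,\mu_M$, and let $P^{\mathrm a}=U$. At a normal query, (14) gives

$$\|f(X)\|\le2Re^{-\epsilon\mathcal E_0/4}\longrightarrow0$$

with probability tending to one.

At an anomalous query $x$, (14) implies $\langle x,x-\mu_l\rangle=\|x-\mu_l\|^2/2\ge\epsilon\mathcal E_0/4$ for every $l$. Since $-f(x)$ is a convex combination of the vectors $x-\mu_l$,

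$$\|f(x)\|\ge\epsilon\mathcal E_0/(4R)\longrightarrow\infty.$$

Thus $\mathbb E\pi_t\to1$. By Markov's inequality, $\pi_t\ge1-o(1)$ on a set of realizations of $P$ having probability $1-o(1)$.

With probability at least $1-N/M$, the normal query's index does not occur in training. Given this event and the training sample, the normal and anomalous queries are independent draws from $U$. Every learner ranks them correctly with probability $1/2$, counting ties as half. Its AUROC, averaged over $P$ and training, is therefore at most $1/2+N/M$. Some realization in the set above has expected AUROC at most $1/2+o(1)$. □
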